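# Losing Tickets through Filter-wise Training: When LoFT Reverses the Ranking of Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

LoFT pretrains a convolutional neural network (CNN) by repeatedly splitting its filters among workers, and then keeps the filters of largest norm as a lottery ticket. Its theoretical support is that its weights stay close to those of gradient descent (GD).

We ask whether LoFT also *ranks* the filters as GD does, and find that in the long run it can do the opposite. For a one-hidden-layer ReLU CNN with nearly orthogonal patches and small initialization, the two methods reach zero loss at arbitrarily close weights, yet their rankings are exact reverses with high probability. For a wide linear CNN with Gaussian design, $n$ samples and filters of dimension $d$, we determine the limiting joint law of the two rankings, for every number of workers and local steps. There is a phase transition at $d/n=1/2$. Below it, LoFT's ticket is better than a random ticket. Above it, excluding the critical ratio $1$, the ticket is worse than random, and it approaches the worst possible ticket as $d/n$ grows.

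## 1 Introduction

Lottery tickets (Frankle and Carbin, 2019) are usually found by pretraining a network and keeping its largest components. Wang et al. (2023) make this cheaper with LoFT. In each round, the filters are dealt at random to $S$ workers, each worker trains its narrow subnetwork alone, and the filters are put back together. They bound the distance between the weights of LoFT and those of GD, and argue that a small distance makes it more likely that the ticket survives.

A ticket, however, depends on the *order* of the filter norms. Wang et al. introduce a filter distance to compare such orders, but their theory does not address it. This leaves the following question:

> *"If LoFT is allowed to keep training, how is its ranking of the filters related to that of GD? Is its ticket at least better than a random one?"*

**Approach and contributions.** Under GD the filters share one task, and a filter that responds strongly to the data receives a large weight. Under LoFT every random group of filters must perform the whole task. This pushes the filters toward equal outputs, for which a weak filter needs a large weight. Our results make this precise.

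- For linear networks in which each filter can fit the data, we find an exact identity between the two limits. It shows that closeness of the weights *forces* the rankings to be opposite.
- For the ReLU architecture analyzed by Wang et al., we prove an exact reversal of the entire ranking.
- For wide Gaussian linear networks, we compute the long-run correlation between the two pruning scores. This includes the case $d<n$, where the partitions keep injecting noise. The correlation changes sign at $d=n/2$, whatever the number of workers, the number of local steps and the step size.
- We show that this correlation is the fraction of the optimal ticket's advantage that LoFT retains.

## 2 Preliminaries

Let $x_{ij}\in\mathbb R^d$ be the $j$-th of the $p$ patches of image $i\in[n]$, and let $y\in\mathbb R^n$ hold the labels. There are $m$ filters $w_r\in\mathbb R^d$ and a fixed second layer $(a_{rj})$. Filter $r$ produces the vector $\phi_r(w_r)\in\mathbb R^n$, where
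$$\phi_r(w)_i=\sum_{j=1}^p a_{rj}\,\sigma(\langle w,x_{ij}\rangle).$$
Its Jacobian is $J_r\in\mathbb R^{n\times d}$, and its kernel is $H_r=J_rJ_r^\top$. We call the network *linear* if $\phi_r(w)=J_rw$ with constant $J_r$. This covers both the identity activation and ReLU with frozen activation patterns.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\dagger$ for the pseudoinverse. For an array $v=(v_r)_{r\in[m]}$ and a set $B\subseteq[m]$, put
$$v_B=\frac1{|B|}\sum_{r\in B}v_r,\qquad \bar v=v_{[m]},\qquad \|v\|^2=\frac1m\sum_r|v_r|^2 .$$

The subnetwork on $B$ outputs $f_B=|B|^{-1}\sum_{r\in B}\phi_r(w_r)$. One gradient step on its squared loss is
$$w_r\leftarrow w_r-\eta J_r^\top(f_B-y),\qquad r\in B. \tag{1}$$
**GD** repeats (1) with $B=[m]$. In each round, **LoFT** draws a uniformly random partition of $[m]$ into $S\ge2$ equal blocks and applies (1) $\ell$ times to each block. Up to a rescaling of the weights and the step size, this is Algorithm 1 of Wang et al., with full-batch gradients, on the architecture of their Section 5. We write $w^t$ for LoFT's weights after $t$ rounds, and set
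$$\rho=\frac{S-1}{m-1},\qquad \gamma=1-(1-\eta)^\ell .$$

A method's *ticket* is the set $T$ of its $\lfloor\alpha m\rfloor$ filters of largest norm, for a fixed $\alpha\in(0,1)$. If two rankings differ by the permutation $\pi$, their *filter distance* is $F(\pi)=\sum_i i^{-1}|\ln i-\ln\pi(i)|$.

## 3 Comparing Tickets Late in Training

Two short results about linear networks show the mechanism.

### 3.1 Where does LoFT converge?

**Proposition 1.** *Let the network be linear with every $H_r$ invertible. Suppose that $w^0=0$ and that $\eta\|H_B\|_{\rm op}\le3/2$ for all blocks $B$. For all $S$ and $\ell$, GD and (almost surely) LoFT converge to*
$$w_r^G=J_r^\top\bar H^{-1}y\qquad\text{and}\qquad w_r^L=J_r^\top H_r^{-1}y,$$
*respectively. For every filter $r$,*
$$|w_r^L|^2+|w_r^G|^2=2\,y^\top\bar H^{-1}y+|w_r^L-w_r^G|^2. \tag{2}$$

The first term on the right of (2) does not depend on $r$. Hence, if $|w^G_r|^2-|w^G_s|^2>|w_r^L-w_r^G|^2$, then $|w_r^L|<|w_s^L|$. Every pair of filters that GD separates by more than the squared discrepancy between the methods is put in the opposite order by LoFT.

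### 3.2 How early does the ranking turn?

**Proposition 2.** *Let the network be linear with $H_r=I+\varepsilon E_r$ and $\bar E=0$, so that $|w_r^G|^2=|y|^2+\varepsilon\,y^\top E_ry$. Start LoFT from $w^G$ with $0<\eta\le1$. For each $t$, as $\varepsilon\to0$,*
$$\mathbb E|w_r^t|^2=|y|^2+\varepsilon\big(2(1-\gamma\rho)^t-1\big)\,y^\top E_ry+O(\varepsilon^2).$$

The coefficient changes sign after about $\ln 2/(\gamma\rho)$ rounds. With $256$ filters, four workers and $\gamma=1$, this is round $59$.

## 4 Theoretical Results

We first show that the reversal occurs in the ReLU network itself.

**Assumption 1** (ReLU network). *The activation is ReLU and $y_i\in\{\pm1\}$. The patches have unit norm, and distinct patches have inner product at most $\mu$ in absolute value. Independently, $a_{rj}$ is uniform on $\{\pm2/\sqrt p\}$ and $w_r^0\sim\mathcal N(0,\kappa^2I)$. Both methods start from $w^0$.*

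**Theorem 1.** *Fix $n$, $m$, $\delta\in(0,1)$ and $0<\eta\le\delta/(3m^2)$. For every sufficiently large $p$ there is $\varepsilon>0$ with the following property. Let Assumption 1 hold with $\kappa^2\sqrt d\le\varepsilon$ and $\mu\le\varepsilon\kappa$. Then, for any $S$ and $\ell$, with probability at least $1-\delta$:*

1. *GD and LoFT converge to weights $w^G$ and $w^L$ with zero loss;*
2. *$\|w^L-w^G\|\le\delta\,\|w^G-w^0\|$;*
3. *the ranking by $|w_r^L|$ is the exact reverse of the ranking by $|w_r^G|$.*

**Remarks.** The normalized patches of Gaussian images with many channels and circular padding have $\mu=O_P(d^{-1/2})$. Any $d^{-1/2}\ll\kappa\ll d^{-1/4}$ then qualifies.

If at least half of the filters are pruned, the two tickets are disjoint. The filter distance is also essentially as large as it can be. A reversal has
$$F\ge\sum_{i\le m/2}i^{-1}\ln\frac m{2i}=\tfrac12\ln^2m-O(\ln m).$$
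Since $i^{-1}\ln(i/j)\le1/(ej)$, every permutation has
$$F\le\sum_i i^{-1}\ln\frac mi+\sum_j\frac1{ej}=\tfrac12\ln^2m+O(\ln m).$$

Our main result also covers filters that are too small to fit the data alone.

**Assumption 2** (Gaussian linear network). *The network is linear, all entries of all $J_r$ are independent $\mathcal N(0,1/d)$, $|y|=1$ and $w^0=0$. The parameters $S\ge2$, $\ell\ge1$ and $\eta\in(0,1]$ are fixed. As $n\to\infty$,*
$$d/n\to\psi\in(0,\infty)\setminus\{1\},\qquad m/n^4\to\infty,\qquad \log m=o(n).$$

This design arises from a CNN with identity activation, $1\times1$ filters and $a_{rj}\sim\mathcal N(0,1/d)$, when the $nd$ image channels are orthonormal in $\mathbb R^p$. As before, $w_r^G=J_r^\top\bar H^{-1}y$ is the limit of GD.

For $\psi<1$, let $\tau,\tau'$ be independent Marchenko–Pastur variables with mean $1$ and ratio $\psi$. Put $I_0=\mathbb E\frac1{\tau+\tau'}$, $I_1=\mathbb E\frac{\tau\tau'}{\tau+\tau'}\le\frac12$ and $\omega=\frac{\gamma}{2-\gamma}$, and define
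$$\Omega=\frac{1-\psi+\psi^2}{(1-\psi)^3}+2\omega+\omega^2(1-\psi)^2+\frac{2\gamma\psi(1-\psi)I_0}{1-\gamma\psi I_1}.$$

**Theorem 2.** *Let Assumption 2 hold. In each of the two regimes below, there are deterministic $b_n$ and $s>0$ such that the empirical law of*
$$\Big(\sqrt{d/2}\,\big(|w_r^G|^2-1\big),\ \ \sqrt n\,\big(|w_r^t|^2-b_n\big)/s\Big),\qquad r\in[m],$$
*converges weakly, in probability, to the standard bivariate normal law with correlation $R$.*

1. *If $\log n\ll t\ll m/n$, then $R=1$.*
2. *If $t\gg m\log n$, then*
$$R=\begin{cases}\dfrac{1-2\psi}{(1-\psi)\sqrt\Omega},&\psi<1,\\[3mm]-\sqrt{1-1/\psi},&\psi>1.\end{cases}$$

**Remarks.** LoFT first finds the ticket of GD and then moves away from it. There is no upper limit on $t$ in part 2.

To see where the threshold comes from, note that GD essentially scores a filter by $y^\top H_ry$. Up to scale and noise, LoFT scores it by $y^\top H_r^\dagger y$. Both scores reward a filter whose range contains much of $y$. The first also rewards large singular values, while the second penalizes them. These effects cancel at $\psi=1/2$. The partition noise contributes the last three terms of $\Omega$, so it weakens the correlation without changing its sign.

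The number $R$ also measures the quality of the ticket. Define $\operatorname{gain}(T)=y^\top H_Ty-1$. If $T$ is rewound to initialization and trained alone for a fixed number $k$ of steps of size $\eta'<1$, its loss is
$$|(I-\eta'H_T)^ky|^2=(1-\eta')^{2k}-2k\eta'(1-\eta')^{2k-1}\operatorname{gain}(T)+O_P(1/n), \tag{3}$$
uniformly over tickets. A random ticket has gain $o_P(n^{-1/2})$.

**Corollary 1.** *In the setting of Theorem 2, let $T^G$ and $T^L$ be the tickets of GD and LoFT. Let $(Z_1,Z_2)$ have the limiting law, and choose $z$ with $\mathbb P(Z_1>z)=\alpha$. Then, in probability,*
$$\frac{|T^L\cap T^G|}{|T^G|}\to\mathbb P(Z_2>z\mid Z_1>z),\qquad \frac{\operatorname{gain}(T^L)}{\operatorname{gain}(T^G)}\to R .$$
*Moreover, $\sqrt{d/2}\,\operatorname{gain}(T^G)\to\mathbb E[Z_1\mid Z_1>z]$. The largest and smallest gains over all tickets are $\pm(1+o_P(1))\operatorname{gain}(T^G)$.*

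The table evaluates the long-run formulas for $\alpha=1/2$, in the limit $\gamma\to0$. A random ticket shares 50% of its filters with $T^G$.

| $d/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 2 | 10 |
|---|---|---|---|---|---|---|
| $R$ | 0.80 | 0.48 | 0 | −0.28 | −0.71 | −0.95 |
| Filters shared with $T^G$ | 79% | 66% | 50% | 41% | 25% | 10% |

All proofs are in the appendix.

## 5 Related Work

LoFT is a form of independent subnetwork training (Yuan et al., 2022). Liao and Kyrillidis (2022) bound the training loss of such methods, and Shulgin and Richtárik (2023) identify their bias on quadratics with one local step. The distance bound of Wang et al. (2023) concerns Bernoulli masks and one local step, and grows with the number of rounds. None of these results determines a ranking. Menezes et al. (2025) observe that subnetwork training makes random subnetworks good. This agrees with Proposition 1, where every subnetwork ends up interpolating. The convergence argument for that proposition is the standard one for randomized Kaczmarz methods (Strohmer and Vershynin, 2009; Needell and Tropp, 2014).

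The closest work on pruning is M. Li et al. (2020), who show that rescaling features or layers can make important weights small and defeat magnitude pruning. It is also known that the dropout solution of linear regression scales inversely with each feature (Wager et al., 2013; Srivastava et al., 2014). This inverse scaling is one of the two effects behind Theorem 2. In our setting nothing is rescaled: the filters are identically distributed, and only the training algorithm changes.

For dropout in linear regression, J. Li et al. (2024) establish a stationary law and limit theorems. Chizat et al. (2025) classify the wide limits of dropout on bounded time intervals. Theorem 2 requires local steps, growing dimensions and estimates that are uniform in time. For Theorem 1 we borrow the idea of controlling activation patterns through orthogonal inputs, as in Boursier et al. (2022).

## 6 Conclusion and Discussion

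Closeness to GD does not certify that LoFT preserves the ticket. In the Gaussian model, a long run retains a computable fraction of the best ticket's advantage, and this fraction becomes negative when $d/n$ passes $1/2$. Stopping early therefore matters for the quality of the ticket as well as for its cost.

The threshold is proved for linear networks, where the differences between tickets are of order $n^{-1/2}$ and are measured after rewinding. The ReLU result needs nearly orthogonal patches and small initialization. Neither model has batch normalization, weight decay or a trained second layer, so our results do not contradict the experiments of Wang et al. Whether those ingredients prevent the reversal remains open.

---

## A Mathematical Formulation of One Round

Let $B(r)$ be the block containing $r$. We write $\operatorname{avg}$ for the average over the $S$ blocks, and a superscript $+$ for the next round. In a linear network, each local step multiplies $f_B-y$ by $I-\eta H_B$. One round is therefore
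$$w_r^+=w_r-J_r^\top P(H_{B(r)})\,(f_{B(r)}-y),\qquad P(H)=\eta\sum_{k<\ell}(I-\eta H)^k. \tag{4}$$
Note that $P(I)=\gamma I$.

**Lemma 1.** *Let $B$ be a uniform subset of size $m/S$. Let $v$ be an array of vectors with $\bar v=0$, and let $\Delta(B)$ be any vector-valued function of $B$.*

*(a) $\mathbb E[v_B\mid r\in B]=\rho v_r$ and $\mathbb E\,v_Bv_B^\top=\rho\,\overline{vv^\top}$.*

*(b) $\mathbb E|v_B|^4\le S^2(S+3)\|v\|^4/m^2$.*

*(c) The array $g_r=\mathbb E[\Delta\mid r\in B]-\mathbb E\Delta$ satisfies $\|g\|^2\le\rho\,\mathbb E|\Delta|^2$.*

*Proof.* Put $b=m/S$.

(a) The conditional mean is $b^{-1}(1-\frac{b-1}{m-1})v_r=\rho v_r$. Also, $\mathbb E\,v_Bv_B^\top=m^{-1}\sum_rv_r\,\mathbb E[v_B\mid r\in B]^\top$.

(b) The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). For scalars this gives $\mathbb Ev_B^4\le b^{-3}\,\overline{v^4}+3b^{-2}\|v\|^4$, and $\overline{v^4}\le m\|v\|^4$. For vectors, apply Minkowski's inequality to the sum of the squared coordinates.

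(c) Since $\bar g=0$, we have $\|g\|^2=\mathbb E\langle g_B,\Delta\rangle\le\sqrt\rho\,\|g\|\,(\mathbb E|\Delta|^2)^{1/2}$ by (a). ∎

**Proof of Proposition 1.** For later use we allow any starting point, and put $w_r^L=w_r^0+J_r^\top H_r^{-1}(y-J_rw_r^0)$. Then $J_rw_r^L=y$. With $e_B=f_B-y$, one step (1) changes $\sum_{r\in B}|w_r-w_r^L|^2$ by
$$|B|\big(-2\eta|e_B|^2+\eta^2e_B^\top H_Be_B\big)\le-\tfrac\eta2|B|\,|e_B|^2. \tag{5}$$
Each $w_r-w_r^L$ stays in the range of $J_r^\top$. At the first step of a round, Lemma 1(a) therefore gives
$$\mathbb E|e_B|^2\ge\rho\,\|(J_rw_r-y)_r\|^2\ge\rho\lambda_*\|w-w^L\|^2,\qquad \lambda_*=\min_r\lambda_{\min}(H_r).$$
It follows that
$$\mathbb E\|w^t-w^L\|^2\le(1-\eta\rho\lambda_*/2)^t\,\|w^0-w^L\|^2. \tag{6}$$
This is summable, so LoFT converges almost surely.

GD from zero has $w_r=J_r^\top\theta$, where $\theta\leftarrow\theta-\eta(\bar H\theta-y)$ converges to $\bar H^{-1}y$. Finally, $\langle w_r^L,w_r^G\rangle=y^\top H_r^{-1}H_r\bar H^{-1}y=y^\top\bar H^{-1}y$, which is (2). ∎

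**Proof of Proposition 2.** By (4), $w_r^t=J_r^\top(y+\varepsilon\theta_r^t+O(\varepsilon^2))$, where $\theta^0=0$ and $\theta_r^+=\theta_r-\gamma(\theta+Ey)_{B(r)}$. The array $\theta+Ey$ keeps mean zero. Lemma 1(a) gives $\mathbb E[\theta_r^t+E_ry]=(1-\gamma\rho)^tE_ry$. Substitute this into
$$|w_r^t|^2=|y|^2+\varepsilon(2y^\top\theta_r^t+y^\top E_ry)+O(\varepsilon^2).\qquad∎$$

## B Proof of Theorem 1

We let $\varepsilon\to0$ with $p$ fixed, and then let $p\to\infty$. The symbols $o(1)$ and $o_P(1)$ refer to the first limit.

### B.1 Initialization

Put $z_{rij}=\langle w_r^0,x_{ij}\rangle$. The vector $z/\kappa$ is Gaussian with covariance tending to the identity. Its signs thus converge in total variation to independent fair signs. With probability tending to one, $\sqrt{\mu\kappa}<|z_{rij}|<\sqrt\kappa$ for all indices, and we work on this event. Since $\kappa^2\sqrt d\to0$, we also have $|w_r^0|^2=\kappa^2d+o_P(1)$.

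Call an initially active unit $(r,i,j)$ *good* if $a_{rj}y_i>0$, and *bad* otherwise. Let $h_{ri}$ and $h'_{ri}$ be $4/p$ times the numbers of good and bad indices $j$. As $p\to\infty$, both are $1+O_P(p^{-1/2})$.

### B.2 Activation Pattern

We claim that after the first step of either method, the active units are always exactly the good ones.

Let $J_r$ now denote the matrix with rows $\sum_{j\text{ good}}a_{rj}x_{ij}^\top$. Then $H_r=\operatorname{diag}(h_{ri})_i+o(1)$. The initial outputs are $o(1)$. After the first step, and for as long as the claim holds, we therefore have
$$w_r=b_r+J_r^\top\theta_r,\qquad b_r=w_r^0+\eta\sum_iy_i\sum_{j\text{ bad}}a_{rj}x_{ij}+o(1).$$
Here $b_r$ is constant in time, and its $o(1)$ term is a combination of the filter's initially active patches with $o(1)$ coefficients. Put $c_r=J_rb_r=o(1)$. The vector $\theta_r$ starts at $\eta y$ and follows
$$\theta_r\leftarrow\theta_r-\eta\big((H\theta+c)_B-y\big). \tag{7}$$

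Suppose that
$$\eta/2\le y_i\theta_{ri}\le2\quad\text{for all }r,i. \tag{8}$$
Then a good unit has preactivation $a_{rj}\theta_{ri}+o(1)>0$. A bad unit has preactivation $-2\eta/\sqrt p+o(1)<0$. An initially inactive unit has preactivation $z_{rij}+O(\mu)<0$. So it suffices to show that (7) preserves (8).

Put $\theta_r^*=H_r^{-1}(y-c_r)$ and $\mathcal E=\sum_r(\theta_r-\theta_r^*)^\top H_r(\theta_r-\theta_r^*)$. If all $H_r=I$ and $c_r=0$, then $\theta_r=(1-(1-\eta)^k)y$ after $k$ steps, whatever the partitions. Choose $k_0$ with $mn(1-\eta)^{2k_0}<1/16$.

There are finitely many sequences of $k_0$ partitions. By continuity, (8) holds through step $k_0$, and $\mathcal E\le1/16$ at that step, whenever all $\|H_r-I\|_{\rm op}$ and $|c_r|$ are below a threshold depending only on $m,n,\eta$. By (5), $\mathcal E$ never increases. After lowering the threshold if necessary, we get $|\theta_r-y|\le1/2$ at all later steps, which implies (8). The threshold condition holds with probability tending to one in our double limit. This proves the claim.

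### B.3 Comparing the Limits

By (6), LoFT has $\theta_r\to\theta_r^*$. Under GD all $\theta_r$ are equal and converge to $\bar H^{-1}(y-\bar c)$. Both limits have zero loss, and
$$\theta^L_{ri}=y_i/h_{ri}+o(1),\qquad \theta^G_{ri}=y_i/\bar h_i+o(1).$$
Hence $\|w^L-w^G\|=O_P(p^{-1/2})+o(1)$, while $\|w^G-w^0\|$ stays bounded away from zero. This proves parts 1 and 2.

For either method,
$$|w_r|^2=\kappa^2d+\sum_i(h_{ri}\theta_{ri}^2+\eta^2h'_{ri})+o_P(1).$$
Put $U_r=\sqrt p\sum_i(h_{ri}-1)$, and define $U_r'$ likewise from $h'$. Then
$$\sqrt p\,\big(|w_r|^2-|w_s|^2\big)=\pm(U_r-U_s)+\eta^2(U'_r-U'_s)+O_P(p^{-1/2})+o_P(1),$$
with the plus sign for GD and the minus sign for LoFT.

By the central limit theorem over $j$, the differences $U_r-U_s$ and $U_r'-U_s'$ converge jointly to centered normal variables. Their variances are positive, and they are equal by the symmetry $a\mapsto-a$. For standard normal $Z$, the limiting probability that $|U_r-U_s|\le2\eta^2|U'_r-U'_s|$ is therefore at most
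$$\mathbb P(|Z|\le2\eta)+\mathbb P(|Z|\ge1/\eta)\le3\eta .$$
Outside this event, the pair is strictly ordered in opposite ways, up to an event of vanishing probability. A union bound over pairs gives limiting failure probability at most $3\eta m^2/2\le\delta/2$. ∎

## C Proof of Theorem 2

The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. For a random array, $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$, and similarly for a random vector.

### C.1 Kernel Estimates

For $k\le k'$, the singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt{k'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the concatenation of the $J_r$, $r\in T$, with $u=2\sqrt m$. A union bound over the $2^m$ subsets shows that, with probability $1-o(1)$,
$$\|H_T-I\|_{\rm op}\le Cn^{-1/2}\le\tfrac12\quad\text{whenever }|T|\ge\min(m/S,\lfloor\alpha m\rfloor). \tag{9}$$

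The same result shows that, with probability $1-e^{-cn}$, a given $J_r$ has full rank and singular values in $[c,C]$. We condition every $J_r$ on this event. Since $\log m=o(n)$, this changes their joint law by $o(1)$ in total variation. They remain i.i.d. and orthogonally invariant, with $\mathbb EH_r=(1+O(e^{-cn}))I$.

For $\psi<1$, put $\psi_n=d/n$ and define
$$K_r=J_r^\top J_r,\qquad \Pi_r=J_rJ_r^\dagger,\qquad D_r=I-\gamma\rho K_r,\qquad G_{rk}=J_rD_r^kJ_r^\top,$$
$$w_r^\circ=J_r^\dagger y/\psi_n,\qquad u_r^\circ=J_rw_r^\circ-y,\qquad \Gamma^\circ=\mathbb E\,u_r^\circ u_r^{\circ\top},$$
$$\mathcal T_k(X)=\frac{\rho\gamma^2}m\sum_rG_{rk}XG_{rk},\qquad \mathcal T=\sum_{k\ge0}\mathbb E\,\mathcal T_k .$$
We have $\|D_r\|_{\rm op}\le1-c/m$.

Let $\beta_k$ be the norm of $\mathcal T_k$ with respect to the Frobenius norm. Since $|\operatorname{tr}(Y^\top GXG)|\le|GY|\,|XG|$ for symmetric $G$, Cauchy–Schwarz gives
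$$\beta_k\le\|\mathcal T_k(I)\|_{\rm op}\le Ce^{-ck/m}/m .$$
The same argument applies to $\mathbb E\mathcal T_k$. By invariance, $\mathbb E\mathcal T_k(I)=t_kI$ for some $t_k\ge0$. The identity
$$\sum_k\rho\gamma^2\lambda^2(1-\gamma\rho\lambda)^{2k}=\frac{\gamma\lambda}{2-\gamma\rho\lambda}$$
shows that $\sum_kt_k\to\gamma/2\le1/2$. Thus $\mathcal T$ is a contraction, and it multiplies traces by $\sum_kt_k$. The equation
$$\Gamma_\infty=\Gamma^\circ+\mathcal T(\Gamma_\infty) \tag{10}$$
therefore has a unique solution. This solution is positive semidefinite and has bounded trace.

Choose $\epsilon$ with $\sqrt{n/m}\ll\epsilon\ll n^{-3/2}$. An average of $m$ i.i.d. $n\times n$ matrices of operator norm at most $L$ has expected Frobenius distance at most $L\sqrt{n/m}$ from its mean. So, with probability $1-o(1)$, we have $|\bar H-I|\le\epsilon$ and, when $\psi<1$,
$$|\bar\Pi-\psi_nI|+\big|\overline{u^\circ u^{\circ\top}}-\Gamma^\circ\big|+\Big|\sum_k\mathcal T_k(\Gamma_\infty)-\mathcal T(\Gamma_\infty)\Big|+\sum_k|\mathcal T_k(I)-t_kI|\le\epsilon. \tag{11}$$
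In particular, $\sum_k\beta_k\le2/3$.

Until the last paragraph of Section C.5, we fix Jacobians with these properties. Expectations are over the partitions, and $\mathbb E_t$ conditions on the first $t$ rounds.

### C.2 Moment Bounds

Let $f=f_{[m]}$, and define
$$e=f-y,\qquad u_r=J_rw_r-f,\qquad \Gamma_t=\overline{u^tu^{t\top}},\qquad N_t=1+\|w^t\|.$$
Then $f_B-y=e+u_B$ and $\operatorname{avg}u_B=0$. By Lemma 1(b), $\mathbb E|H_B-\bar H|^4\le Cn^2/m^2$.

**Lemma 2.** *For all $t$, $\mathbb EN_t^4\le C$ and $\|e^t\|_{L^2}\le(1-\eta/2)^t+C\sqrt n/m$.*

*Proof.* Put $V=\|w-w^G\|^2$, $g_r=J_rw_r^G-y$, $e_B=e+u_B$ and $P_B=P(H_B)$. The array $g$ is bounded and has mean zero. By (4),
$$V^+=V+\operatorname{avg}\big[-e_B^\top(2P_B-P_BH_BP_B)e_B+2g_B^\top P_Be_B\big].$$
By (9), $\|I-\eta H_B\|_{\rm op}\le1-\eta/2$, and so
$$2P_B-P_BH_BP_B=H_B^{-1}\big(I-(I-\eta H_B)^{2\ell}\big)\succeq cI.$$
Young's inequality gives $0\le V^+\le V+Z$, where
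$$Z=-c\rho|e|^2+\operatorname{avg}\big(-c|u_B|^2+C|g_B|^2\big).$$
Since $w_r$ lies in the range of $J_r^\top$, we have $|e|^2+\|u\|^2=\|(J_rw_r-y)_r\|^2\ge cV-C$. Lemma 1 now gives $\mathbb E_tZ\le-c\rho V+C\rho$ and $\mathbb E_tZ^2\le C\rho^2(1+V)^2$. For large $m$, it follows that $\mathbb E_t(V^+)^2\le(1-c\rho)V^2+C\rho$. This proves the first bound.

Next, $e^+=\operatorname{avg}(I-\eta H_B)^\ell(e+u_B)$. Subtracting $(I-\eta\bar H)^\ell\operatorname{avg}u_B=0$ gives
$$|e^+|\le(1-\eta/2)|e|+C\operatorname{avg}|H_B-\bar H|\,|u_B|.$$
The last term has $L^2$ norm at most $C\sqrt n/m$. Iterating proves the second bound. ∎

The partition noise is $\xi_r=u_{B(r)}-\rho u_r$. By Lemma 1(a), $\mathbb E_t\xi_r=0$. We give arrays the inner product associated with $\|\cdot\|$.

**Lemma 3.** *Let the vectors $g_r$ and the symmetric matrices $M_r$, with $\|M_r\|_{\rm op}\le1$, be known at time $t$. Then:*

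*(a) $\mathbb E_t\langle g,\xi\rangle^2\le C\|g\|^2N_t^2/m^2$.*

*(b) $\big|\mathbb E_t\,\overline{\xi^\top M\xi}-\rho\operatorname{tr}(\bar M\Gamma_t)\big|\le C\sqrt n\,N_t^2m^{-3/2}$.*

*(c) $\mathbb E_t\|\xi\|^4\le CN_t^4/m^2$ and $\mathbb E_t\,\overline{|\xi|^3}\le CN_t^3m^{-3/2}$.*

*Proof.* (a) The variable $\langle g,\xi\rangle$ equals $\operatorname{avg}\langle g_B-\bar g,u_B\rangle$ minus its conditional mean. Apply Cauchy–Schwarz and Lemma 1(b).

(b) Replacing $\xi_r$ by $u_{B(r)}$ costs at most $(2\rho^{3/2}+\rho^2)\|u\|^2$ in expectation, and leaves $\operatorname{avg}u_B^\top M_Bu_B$. Replacing $M_B$ by $\bar M$ costs at most $\mathbb E_t|M_B-\bar M|\,|u_B|^2\le C\sqrt n\,N_t^2m^{-3/2}$. Now use Lemma 1(a).

(c) Use Lemma 1(b) and $\overline{|u|^3}\le\sqrt m\,\|u\|^3$. ∎

### C.3 Linearizing the Dynamics

Define $Av=\overline{Jv}$, so that $(A^*x)_r=J_r^\top x$. The orthogonal projection onto $\ker A$ is $Q=I-A^*\bar H^{-1}A$. It annihilates every array of the form $(J_r^\top x)_r$, and $I-Q$ has rank $n$. Define
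$$\Delta(B)=\big(P(H_B)-P(\bar H)\big)e+\big(P(H_B)-\gamma I\big)u_B .$$
Then (4) and Lemma 1(b) give
$$Qw^+=Qw-Q\Big(J_r^\top\big[\gamma u_{B(r)}+\Delta(B(r))\big]\Big)_r,\qquad \mathbb E|\Delta|^2\le\frac Cm\big(n\,\mathbb E|e|^2+\epsilon^2\big). \tag{12}$$

**Early rounds.** By Lemma 2, the second moments of the first $t$ increments in (12) sum to at most $C(n+t)/m$. This bounds the second moment of the sum of their martingale parts. By Lemma 1(c) and Cauchy–Schwarz, the sum of their conditional means has second moment at most $C\rho t(n+t)/m$. Since $w-w^G=Qw+A^*\bar H^{-1}e$, we conclude that
$$\sqrt n\,\|w^t-w^G\|_{L^2}\to0\qquad\text{if }\log n\ll t\ll m/n. \tag{13}$$

**Late rounds.** From here through Section C.5, let $\psi<1$. Restart the clock after $\lceil C\log m\rceil$ rounds, so that $\|e^t\|_{L^2}\le C\sqrt n/m$ for all $t\ge0$. Let $K$, $D$ and $J$ act on arrays filter by filter. Define
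$$z^0=0,\qquad z^{t+1}=Dz^t-\gamma J^\top\xi^t,\qquad \epsilon_t=\epsilon+e^{-ct/m}.$$
The array $z^t$ is a sum of martingale differences with weights at most $C(1-c/m)^k$. Lemma 3(a), and Lemma 3(c) with Burkholder's inequality in Hilbert space, give
$$\mathbb E\langle g,z^t\rangle^2\le C\|g\|^2/m\ \text{ for deterministic }g,\qquad \mathbb E\|z^t\|^4\le C. \tag{14}$$

**Lemma 4.** *For all $t$, $\|w^t-w^\circ-z^t\|_{L^2}\le C\epsilon_t$.*

*Proof.* Put $w_r^*=J_r^\dagger\bar\Pi^{-1}y$. Then $Aw^*=y$ and $QKw^*=0$, and (11) gives $\|w^*-w^\circ\|\le C\epsilon$. With $v=Q(w-w^*)$, we have
$$w-w^*=v+A^*\bar H^{-1}e,\qquad QJ^\top u=QK(w-w^*).$$
Equation (12) becomes
$$v^+=\hat Dv-\gamma QJ^\top\xi-\gamma\rho\,QKA^*\bar H^{-1}e-Q\big(J_r^\top\Delta(B(r))\big)_r,$$
where $\hat D=I-\gamma\rho QK$. On $\ker A$, the operator $\hat D$ is self-adjoint with norm at most $1-c/m$.

The third term has $L^2$ norm at most $C\epsilon/m$. So does the conditional mean of the fourth term, by Lemma 1(c). The martingale part of the fourth term has $L^2$ norm at most $C\epsilon/\sqrt m$. Summing geometric series gives $\|v^t-\hat v^t\|_{L^2}\le C\epsilon_t$, where
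$$\hat v^0=0,\qquad \hat v^+=\hat D\hat v-\gamma QJ^\top\xi .$$

It remains to compare $\hat v$ with $z$. We have
$$(\hat v-z)^+=D(\hat v-z)+\gamma\rho(I-Q)K\hat v+\gamma(I-Q)J^\top\xi .$$
The first bound in (14) holds for $\hat v$ by the same argument. Summing over an orthonormal basis of the range of $I-Q$ gives
$$\mathbb E\|(I-Q)K\hat v\|^2\le Cn/m,\qquad \mathbb E\|(I-Q)J^\top\xi\|^2\le Cn/m^2.$$
The terms involving $\xi$ are martingale differences. Hence $\|\hat v^t-z^t\|_{L^2}\le C\sqrt{n/m}\le C\epsilon$. ∎

### C.4 Convergence of the Noise Covariance

**Lemma 5.** *For all $t$, $\mathbb E|\Gamma_t-\Gamma_\infty|\le C\epsilon_t$.*

*Proof.* By Lemma 4, replacing $u_r$ by $u_r^\circ+J_rz_r$ in $\Gamma_t$ costs $C\epsilon_t$ in expected Frobenius norm. Applying (14) entry by entry shows that the cross term $\overline{u^\circ(Jz)^\top}$ has second moment at most $Cn/m$.

For the quadratic term, put $\Phi_k(z)=\overline{(JD^kz)(JD^kz)^\top}$. With $k=t-1-s$,
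$$\Phi_k(z^{s+1})-\Phi_{k+1}(z^s)=-\gamma(L+L^\top)+\gamma^2\,\overline{G_k\xi^s\xi^{s\top}G_k},$$
where $L=\overline{(JD^{k+1}z^s)(G_k\xi^s)^\top}$.

The matrix $L$ is a martingale difference. Lemma 3(a), applied entry by entry, gives $\mathbb E|L|^2\le Cne^{-ck/m}/m^2$. By Lemma 3(c), the last term has second moment at most $Ce^{-ck/m}/m^2$. Its conditional mean is within $C\sqrt n\,N_s^2e^{-ck/m}m^{-3/2}$ of $\mathcal T_k(\Gamma_s)$. This follows from Lemma 3(b) with $M_r=G_{rk}YG_{rk}$, for arbitrary symmetric $Y$ with $|Y|=1$.

Summing over $s$ gives
$$\mathbb E\Big|\Phi_0(z^t)-\sum_{k<t}\mathcal T_k(\Gamma_{t-1-k})\Big|\le C\sqrt{n/m}.$$
Subtract (10) and use (11). The numbers $a_t=\mathbb E|\Gamma_t-\Gamma_\infty|$ then satisfy
$$a_t\le\sum_{k<t}\beta_ka_{t-1-k}+C\epsilon_t .$$
For a sufficiently small constant $c'>0$, we have $\sum_k\beta_ke^{c'(k+1)/m}\le3/4$. Induction gives $a_t\le4C(\epsilon+e^{-c't/m})$. ∎

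### C.5 Gaussian Replacement

For a positive semidefinite matrix $X$, define
$$\Sigma_r(X)=\rho\gamma^2\sum_{k\ge0}D_r^kJ_r^\top XJ_rD_r^k .$$

**Lemma 6.** *Let $\varphi_r:\mathbb R^d\to\mathbb R$ have $j$-th derivatives of operator norm at most $Cn^{j/2}$, for $j=1,2,3$. Let $\zeta_r\sim\mathcal N(0,\Sigma_r(\Gamma_\infty))$. Then*
$$\mathbb E\Big|\frac1m\sum_r\big(\varphi_r(w_r^t-w_r^\circ)-\mathbb E\varphi_r(\zeta_r)\big)\Big|\le Cn^{3/2}\epsilon_t .$$

*Proof.* By Lemma 4, we may replace $w^t-w^\circ$ by $z^t$. We then use Lindeberg's replacement method. Put $\varphi_{r,0}=\varphi_r$ and
$$\varphi_{r,k+1}(x)=\mathbb E\,\varphi_{r,k}(D_rx+g_r),\qquad g_r\sim\mathcal N(0,\rho\gamma^2J_r^\top\Gamma_\infty J_r).$$
The $j$-th derivative of $\varphi_{r,k}$ is bounded by $Cn^{j/2}e^{-ck/m}$. Also, $|\varphi_{r,t}(0)-\mathbb E\varphi_r(\zeta_r)|\le C\sqrt n\,e^{-ct/m}$. It remains to bound the telescoping sum
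$$\sum_{s<t}\frac1m\sum_r\big[\varphi_{r,k}(z_r^{s+1})-\varphi_{r,k+1}(z_r^s)\big],\qquad k=t-1-s .$$
In both terms, expand $\varphi_{r,k}$ to second order at $D_rz_r^s$. There are three contributions to each summand.

*Martingale terms.* The linear term in $\xi$ and the centered quadratic term in $\xi$ have variance at most $Cn^2e^{-ck/m}/m^2$, by Lemma 3(a,c). Their sum over $s$ has $L^2$ norm at most $Cn/\sqrt m$.

*Quadratic means.* Put $M_r=J_r\nabla^2\varphi_{r,k}(D_rz_r^s)J_r^\top$, so that $|\bar M|\le Cn^{3/2}e^{-ck/m}$. By Lemma 3(b), the conditional means of the two quadratic terms differ by
$$\tfrac12\rho\gamma^2\operatorname{tr}\big(\bar M(\Gamma_s-\Gamma_\infty)\big)+O\big(n^{3/2}N_s^2e^{-ck/m}m^{-3/2}\big).$$
By Lemma 5, these contribute at most $Cn^{3/2}\epsilon_t$ in total.

*Remainders.* Use Lemma 3(c) and $\mathbb E|g_r|^3\le Cm^{-3/2}$. The third-order remainders contribute at most $Cn^{3/2}/\sqrt m$ in total. ∎

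We apply the lemma to
$$\varphi_r(x)=\chi\Big(\sqrt n\,(y^\top H_ry-1),\ \sqrt n\,\big(|w_r^\circ+x|^2-b_n\big)\Big),$$
where $\chi\in C_c^\infty(\mathbb R^2)$ and $b_n$ is any bounded deterministic sequence. The derivative bounds hold because $|w_r^\circ+x|\le C$ on the support. When $t\gg m\log n$, the error $n^{3/2}\epsilon_t$ tends to zero.

We now let the Jacobians be random again. The quantities $\mathbb E[\varphi_r(\zeta_r)\mid J_r]$ are i.i.d. and bounded, so their average concentrates. Moreover, $\max_r\big||w_r^G|^2-y^\top H_ry\big|\le C\epsilon$. It is therefore enough to find the limiting law of $(y^\top Hy,\ |w^\circ+\zeta|^2)$ for a single filter.

### C.6 The Law of One Filter

Let $\lambda_i$ be the eigenvalues of $H$, in decreasing order, and let $\hat y_i$ be the coordinates of $y$ in a corresponding eigenbasis. By invariance we may take $\hat y=g/|g|$, with $g$ standard Gaussian and independent of the eigenvalues.

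By the Marchenko–Pastur theorem (Bai and Silverstein, 2010), the empirical spectrum converges to the law of a variable $\lambda$. For $\psi>1$, this law is Marchenko–Pastur with ratio $1/\psi$. For $\psi<1$, $\lambda$ equals $\tau/\psi$ with probability $\psi$, and $0$ otherwise. The weighted measure $\sum_i\hat y_i^2\delta_{\lambda_i}$ has the same limit. For ratio $q<1$, the Marchenko–Pastur moments of orders $1,2,-1,-2$ are
$$1,\qquad 1+q,\qquad (1-q)^{-1},\qquad (1-q)^{-3}.$$

We have $n^{-1}\operatorname{tr}H=1+O_P(1/n)$ and $n^{-1}\operatorname{tr}H^\dagger=b_n'+O_P(1/n)$ for a bounded deterministic sequence $b_n'$. Indeed, on the conditioning event each trace agrees with the sum of a fixed bounded Lipschitz function over the singular values of $J$. Such a sum is $C\sqrt n$-Lipschitz in $J$, so the Gaussian Poincaré inequality bounds its variance by $Cn/d$.

Conditionally on the eigenvalues, apply the central limit theorem to the variables $g_i^2$. This gives
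$$\sqrt n\,\big(y^\top Hy-1,\ y^\top H^\dagger y-b_n'\big)\Rightarrow\mathcal N\!\left(0,\ 2\begin{pmatrix}\operatorname{Var}\lambda&\operatorname{Cov}(\lambda,\lambda^\dagger)\\ \operatorname{Cov}(\lambda,\lambda^\dagger)&\operatorname{Var}\lambda^\dagger\end{pmatrix}\right). \tag{15}$$
In both cases, $\operatorname{Var}\lambda=1/\psi$.

**Part 1.** Test functions of the form used in Section C.5 are $C\sqrt n$-Lipschitz in $w_r$. So (13), (15) and the law of large numbers give $R=1$.

**Part 2, $\psi>1$.** By (6), $\sqrt n\,\|w^t-w^L\|_{L^2}\to0$, and $|w_r^L|^2=y^\top H_r^{-1}y$. With $q=1/\psi$, the moments above give
$$\operatorname{Cov}(\lambda,\lambda^{-1})=-\frac q{1-q},\qquad \operatorname{Var}\lambda^{-1}=\frac q{(1-q)^3}.$$
The argument of part 1 now gives $R=-\sqrt{1-q}$.

**Part 2, $\psi<1$.** Here
$$\mathbb E\lambda^\dagger=\frac{\psi^2}{1-\psi},\qquad \operatorname{Var}\lambda^\dagger=\frac{\psi^3(1-\psi+\psi^2)}{(1-\psi)^3},\qquad \operatorname{Cov}(\lambda,\lambda^\dagger)=\frac{\psi(1-2\psi)}{1-\psi}.$$

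We first solve (10). By invariance under the orthogonal maps fixing $y$, the span of $I$ and $yy^\top$ contains $\Gamma^\circ$ and is preserved by $\mathcal T$. Since $y^\top\Pi y$ has the law $\mathrm{Beta}(d/2,(n-d)/2)$,
$$\operatorname{tr}\Gamma^\circ=\frac{1-\psi_n}{\psi_n},\qquad y^\top\Gamma^\circ y=\frac{2(1-\psi_n)}{\psi_n(n+2)}.$$
Thus $n\Gamma^\circ=(c_0+o(1))I+(c_0+o(1))yy^\top$, where $c_0=(1-\psi)/\psi$.

In the singular bases of $J$, summing the geometric series gives
$$\Sigma(X)_{ij}=\frac{\gamma\sqrt{\lambda_i\lambda_j}\,X_{ij}}{\lambda_i+\lambda_j-\gamma\rho\lambda_i\lambda_j},\qquad i,j\le d. \tag{16}$$
Because $\mathcal T(X)=\mathbb E\,J\Sigma(X)J^\top$, it follows that
$$y^\top\mathcal T(yy^\top)y=\mathbb E\sum_{i,j\le d}\frac{\gamma\lambda_i\lambda_j\,\hat y_i^2\hat y_j^2}{\lambda_i+\lambda_j-\gamma\rho\lambda_i\lambda_j}\to\gamma\psi I_1 .$$
The trace of $\mathcal T(yy^\top)$ is bounded, so $\mathcal T(yy^\top)=(\gamma\psi I_1+o(1))yy^\top+O(1/n)I$. Recall also that $\mathcal T(I)=(\gamma/2+o(1))I$. Therefore
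$$\Gamma_\infty=\frac{c_1I+c_2\,yy^\top}n,\qquad c_1\to\frac{c_0}{1-\gamma/2},\qquad c_2\to\frac{c_0}{1-\gamma\psi I_1}.$$

Given $J$, split $\zeta=\zeta'+\zeta''$ into independent Gaussians with covariances $\frac{c_1}n\Sigma(I)$ and $\frac{c_2}n\Sigma(yy^\top)$. By (16), $\zeta'=\sqrt{s_n/n}\,g'+O_P(\rho)$, where $g'\sim\mathcal N(0,I_d)$ and $s_n=\gamma c_1/2\to\omega c_0$. Both $|\zeta''|^2$ and $\langle\zeta',\zeta''\rangle$ are $O_P(1/n)$. Take $b_n=b_n'/\psi_n^2+s_n\psi_n$. Then
$$\sqrt n\big(|w^\circ+\zeta|^2-b_n\big)=\frac{\sqrt n\,(y^\top H^\dagger y-b_n')}{\psi_n^2}+2\sqrt{s_n}\,\langle w^\circ,g'\rangle+\frac{s_n(|g'|^2-d)}{\sqrt n}+2\sqrt n\,\langle w^\circ,\zeta''\rangle+o_P(1).$$

Given $J$, the second and fourth terms are independent Gaussians. The third is asymptotically Gaussian and independent of them, since the second involves only one direction of $g'$. Their conditional variances converge in probability to constants. These three terms are thus asymptotically independent of the pair in (15).

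By (16), the conditional variance of the fourth term is
$$\frac{4c_2\gamma}{\psi_n^{2}}\sum_{i,j\le d}\frac{\hat y_i^2\hat y_j^2}{\lambda_i+\lambda_j}+o(1),$$
and the double sum converges to $\psi^3I_0$. The limiting variances of the four terms are therefore, in order,
$$\frac{2\operatorname{Var}\lambda^\dagger}{\psi^4},\qquad \frac{4\omega c_0\,\mathbb E\lambda^\dagger}{\psi^2},\qquad 2\omega^2c_0^2\psi,\qquad \frac{4\gamma\psi c_0I_0}{1-\gamma\psi I_1}.$$
These equal $2/\psi$ times the four terms of $\Omega$. Finally, $\sqrt n\,(y^\top Hy-1)$ has limiting variance $2/\psi$, and its limiting covariance with the sum is
$$\frac{2\operatorname{Cov}(\lambda,\lambda^\dagger)}{\psi^2}=\frac2\psi\cdot\frac{1-2\psi}{1-\psi}.$$
Hence $R=(1-2\psi)/\big((1-\psi)\sqrt\Omega\big)$. ∎

## D Proof of Corollary 1

Expanding $(I-\eta'H_T)^{2k}$ around $H_T=I$ and using (9) gives (3).

Put $X_r=\sqrt{d/2}\,(y^\top H_ry-1)$, so that $\sqrt{d/2}\,\operatorname{gain}(T)=X_T$. Uniformly in $r$, $X_r$ differs by $o_P(1)$ from the first coordinate in Theorem 2. The limiting marginals are standard normal, so both standardized pruning thresholds converge to $z$. This gives the limit of the overlap.

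Since $\mathbb EX_r^2=1$, the average $\overline{X^2}$ is bounded in probability. Weak convergence therefore extends to averages of $X_r$ over the tickets:
$$X_{T^G}\to\mathbb E[Z_1\mid Z_1>z],\qquad X_{T^L}\to\mathbb E[Z_1\mid Z_2>z]=R\,\mathbb E[Z_1\mid Z_1>z].$$
The extreme gains are attained by the $\lfloor\alpha m\rfloor$ largest and smallest values of $X_r$. By the same argument, their averages converge to $\pm\mathbb E[Z_1\mid Z_1>z]$. ∎
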